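# The exact parameter region of the adaptive perturbed convex combination method for pseudo-monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** The perturbed convex combination method of Alsahli, Salisu and Alotaibi solves variational inequalities with one projection per iteration. Its convergence is known for a weight $\chi\in(0,1/2)$ and a step-size constant $\sigma\in(0,1/\sqrt2)$. We determine all admissible parameters for its adaptive step-size rule. The problems considered are solvable, and their operators are Lipschitz continuous, pseudo-monotone and demiclosed at zero; the last condition is automatic in finite dimensions. The method converges weakly to a solution of every such problem if and only if
$$0<\sigma<1\quad\text{and}\quad-\frac{1-\sigma}{3+\sigma}\le\chi\le1-\sigma^2 .$$
Outside this region it fails for a strongly pseudo-monotone operator in the plane. Throughout the region it converges linearly for $\zeta$-strongly pseudo-monotone, $L$-Lipschitz operators. If the first step is at least $\sigma/L$, the worst-case asymptotic factor is $1-\frac{\sigma}{1+\chi}\frac{\zeta}{L}+O(\zeta^2/L^2)$. These results answer the questions of the above authors on the range of $\sigma$ and the influence of the two parameters.

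**Keywords:** variational inequality; pseudo-monotone; convex combination; adaptive step size; sharp parameter range; linear convergence rate

**Mathematics Subject Classification:** 47H05, 47J20, 49J40, 65K15, 90C33

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $\mathcal A:\mathcal H\to\mathcal H$. The *variational inequality problem* (VIP) is to
$$\text{find }x^*\in C\text{ such that }\langle\mathcal A(x^*),x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$
We write $\mathcal S$ for its solution set and $\Pi_C$ for the metric projection onto $C$. The point $\Pi_C(u)$ is the only element of $C$ satisfying
$$\langle u-\Pi_C(u),x-\Pi_C(u)\rangle\le0,\quad\forall x\in C.\tag{1.2}$$

For monotone Lipschitz operators, the extragradient method of Korpelevich [1] solves (1.1) with two projections per iteration. Tseng [2] replaced the second projection by an explicit correction:
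$$\begin{cases}w_n=\Pi_C(z_n-\beta_n\mathcal A(z_n)),\\ z_{n+1}=w_n+\beta_n(\mathcal A(z_n)-\mathcal A(w_n)).\end{cases}\tag{1.3}$$
Weak convergence for pseudo-monotone, sequentially weakly continuous Lipschitz operators was proved by Vuong [3] for the extragradient method and by Boţ, Csetnek and Vuong [4] for (1.3). The latter paper also treats adaptive steps satisfying
$$\beta_{n+1}\|\mathcal A(w_n)-\mathcal A(z_n)\|\le\sigma\|w_n-z_n\|\tag{1.4}$$
with $\sigma\in(0,1)$. Liu and Yang [5] studied quasi-monotone operators.

Many variants also use earlier iterates. Alvarez and Attouch [6] analyzed the proximal point method with inertia below $1/3$. Boţ and Csetnek [7] added inertia to Tseng's method for monotone inclusions. When the term $\alpha(z_n-z_{n-1})$ enters only the backward step, they require $L^2\sup_n\beta_n^2<(1-5\alpha)/(1+4\alpha)$, where $L$ is the Lipschitz constant [7, Remark 6]. The inertial schemes in [8, 9] are different, since they evaluate the operator at an extrapolated point. Morin, Banert and Giselsson [10] allowed momentum of either sign, in $(-1,1/3)$, for forward–backward splitting. Convex combinations of iterates underlie Malitsky's golden ratio algorithm [11], whose sharp range of weights for monotone problems was recently found by Soe, Tam and Vetrivel [12].

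Alsahli, Salisu and Alotaibi [13] introduced a convex combination into (1.3):
$$\begin{cases}w_n=\Pi_C\big(\chi z_{n-1}+(1-\chi)z_n-\beta_n\mathcal A(z_n)\big),\\ z_{n+1}=w_n+\beta_n(\mathcal A(z_n)-\mathcal A(w_n)),\end{cases}\tag{1.5}$$
with steps satisfying (1.4). For $\chi\in(0,1/2)$ and $\sigma\in(0,1/\sqrt2)$, they proved weak convergence when $\mathcal A$ is Lipschitz, pseudo-monotone and satisfies the demiclosedness Condition A recalled in Section 2. They also proved linear convergence for a constant step under strong pseudo-monotonicity. Their experiments favored small $\chi$ and large $\sigma$. They therefore asked whether $\sigma\ge1/\sqrt2$ is admissible, whether it accelerates the method, and whether the observed influence of the parameters can be explained theoretically [13, Section 5].

The aim of this work is to answer these questions. We allow every real $\chi$, so that (1.5) also contains the scheme of [7] described above, with $\chi=-\alpha$. Define
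$$\mathcal R:=\Big\{(\chi,\sigma):\ 0<\sigma<1,\ \ -\frac{1-\sigma}{3+\sigma}\le\chi\le1-\sigma^2\Big\}.\tag{1.6}$$
For the adaptive rule (S1) of [13], recalled in Remark 3.1, we prove the following.

- Under the assumptions on the problem made in [13], the method converges weakly for every $(\chi,\sigma)\in\mathcal R$, including both boundary curves (Theorem 3.4).
- For every other pair with $\sigma>0$, it fails for some Lipschitz, strongly pseudo-monotone operator on $\mathbb R^2$ (Theorem 4.2).
- For Lipschitz, strongly pseudo-monotone operators, it converges linearly throughout $\mathcal R$. The rate is explicit and, in the worst case, exact to first order in the reciprocal condition number (Theorems 3.7 and 5.1).

Table 1 compares $\mathcal R$ with the earlier ranges. For example, the weight $\chi=10^{-4}$ used in the experiments of [13] admits $\sigma=0.9999$ in place of $0.707$.

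**Table 1.** Parameter ranges for weak convergence of (1.5). For prescribed steps, $\sigma=L\sup_n\beta_n$. All operators are Lipschitz.

| Result | Operator | Steps | Range |
|---|---|---|---|
| [4] | pseudo-monotone, sequentially weakly continuous | prescribed or adaptive | $\chi=0$, $\sigma<1$ |
| [7] | monotone | prescribed | $-\frac{1-\sigma^2}{5+4\sigma^2}<\chi\le0$ |
| [13] | pseudo-monotone, Condition A | constant or adaptive | $0<\chi<\frac12$, $\sigma<\frac1{\sqrt2}$ |
| This paper | pseudo-monotone, Condition A | constant or adaptive | $\mathcal R$, exact for the adaptive rule |

The necessity statement concerns the adaptive rule. For a constant step chosen from a known Lipschitz constant, we show that convergence persists slightly beyond the curve $\chi=1-\sigma^2$ (Corollary 3.5), but we do not determine the exact region.

## 2. Preliminaries

For $u,v,w,x\in\mathcal H$ and $\tau\in\mathbb R$, we have
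$$2\langle u-v,w-x\rangle=\|u-x\|^2-\|u-w\|^2-\|v-x\|^2+\|v-w\|^2,\tag{2.1}$$
$$\|(1+\tau)u-\tau v\|^2=(1+\tau)\|u\|^2-\tau\|v\|^2+\tau(1+\tau)\|u-v\|^2.\tag{2.2}$$

The operator $\mathcal A$ is *pseudo-monotone* if, for all $x,y\in\mathcal H$,
$$\langle\mathcal A(x),y-x\rangle\ge0\ \Longrightarrow\ \langle\mathcal A(y),y-x\rangle\ge0.$$
It is *$\zeta$-strongly pseudo-monotone*, with $\zeta>0$, if the same premise implies $\langle\mathcal A(y),y-x\rangle\ge\zeta\|y-x\|^2$. In that case $\mathcal S$ has at most one element. Following [13], we say that $\mathcal A$ satisfies *Condition A* if
$$x_j\rightharpoonup z\ \text{ and }\ \liminf_{j\to\infty}\|\mathcal A(x_j)\|=0\ \Longrightarrow\ \mathcal A(z)=0.$$
This holds for sequentially weak-to-weak continuous operators, and hence for all continuous operators in finite dimensions.

**Lemma 2.1.** [14] *Let $\mathcal D\subset\mathcal H$ be nonempty. If $\lim_n\|z_n-x\|$ exists for each $x\in\mathcal D$ and all weak sequential cluster points of $\{z_n\}$ lie in $\mathcal D$, then $\{z_n\}$ converges weakly to a point of $\mathcal D$.*

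**Lemma 2.2.** [15] *Let $\mathcal A$ be continuous and pseudo-monotone. A point $z\in C$ belongs to $\mathcal S$ if and only if $\langle\mathcal A(x),x-z\rangle\ge0$ for all $x\in C$.*

The next lemma isolates an argument used in [3, 4, 13].

**Lemma 2.3.** *Let $\mathcal A$ be continuous and pseudo-monotone and satisfy Condition A. Suppose that $x_j\in C$, $x_j\rightharpoonup z$, and $\liminf_j\langle\mathcal A(x_j),x-x_j\rangle\ge0$ for every $x\in C$. Then $z\in\mathcal S$.*

*Proof.* Since $C$ is weakly closed, $z\in C$. If $\mathcal A(z)=0$, we are done. Otherwise, Condition A gives $\liminf_j\|\mathcal A(x_j)\|>0$. Fix $x\in C$ and, for large $j$, set
$$t_j:=\frac1j+\max\{0,\langle\mathcal A(x_j),x_j-x\rangle\},\qquad x_j':=x+t_j\frac{\mathcal A(x_j)}{\|\mathcal A(x_j)\|^2}.$$
Then $x_j'\to x$ and $\langle\mathcal A(x_j),x_j'-x_j\rangle>0$. Hence $\langle\mathcal A(x'_j),x_j'-x_j\rangle\ge0$. Passing to the limit gives $\langle\mathcal A(x),x-z\rangle\ge0$, and Lemma 2.2 applies. □

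## 3. The algorithm and its convergence analysis

This section proves convergence throughout $\mathcal R$. The algorithm is that of [13], without its restrictions on the parameters.

**Algorithm 1** (Perturbed convex combination algorithm)

1. Choose $\chi\in\mathbb R$, $\sigma>0$, $\beta_1>0$ and $z_0,z_1\in\mathcal H$. Set $n=1$.
2. Compute $w_n$ and $z_{n+1}$ by (1.5).
3. Choose $\beta_{n+1}>0$ satisfying (1.4).
4. Increase $n$ by one and go to step 2.

We use two conditions on the steps, the second of which implies the first:

**(B1)** $\inf_n\beta_n>0$ and $\limsup_n\beta_n/\beta_{n+1}\le1$.

**(B2)** $\inf_n\beta_n>0$ and $\sum_n|\beta_{n+1}-\beta_n|<\infty$.

**Remark 3.1.** Let $\mathcal A$ be $L$-Lipschitz. The two rules proposed in [13] are:

(S1) $\beta_{n+1}=\min\Big\{\beta_n,\ \sigma\dfrac{\|w_n-z_n\|}{\|\mathcal A(w_n)-\mathcal A(z_n)\|}\Big\}$, with $\beta_{n+1}=\beta_n$ if the denominator vanishes;

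(S2) $\beta_n\equiv\beta\in(0,\sigma/L]$.

Under (S1), the steps are nonincreasing and at least $\min\{\beta_1,\sigma/L\}$. Thus both rules satisfy (B2).

A positive lower bound on the steps is used implicitly in [13, Theorem 3.4], and it cannot simply be omitted. Take $C=\mathcal H=\mathbb R$, $\mathcal A(x)=x$, $\chi\in[0,1]$, $\sigma<1$, $\beta_n=\sigma/n^2$ and $z_0=z_1=1$. Then $z_{n+1}\ge(1-\beta_n)\min\{z_n,z_{n-1}\}$. Hence $z_n\ge\prod_k(1-\beta_k)>0$, although $\mathcal S=\{0\}$.

Throughout this section, we write
$$d_n:=z_n-z_{n-1},\qquad q_n:=w_n-z_n,\qquad e_n:=z_{n+1}-w_n,\qquad g_n:=d_{n+1}+\chi d_n.$$
Then $d_{n+1}=q_n+e_n$, and (1.4) gives
$$\|e_n\|^2\le(\sigma^2+\varepsilon_n)\|q_n\|^2,\qquad\varepsilon_n:=\sigma^2\max\{0,\beta_n^2/\beta_{n+1}^2-1\}.\tag{3.1}$$
Condition (B1) implies $\varepsilon_n\to0$, and (B2) implies $\sum_n\varepsilon_n<\infty$. Since $w_n+\beta_n\mathcal A(z_n)=z_{n+1}+\beta_n\mathcal A(w_n)$, inequality (1.2) becomes
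$$\langle g_n+\beta_n\mathcal A(w_n),x-w_n\rangle\ge0,\quad\forall x\in C.\tag{3.2}$$

For $x^*\in\mathcal S$, put
$$\varphi_n:=\|z_n-x^*\|^2,\qquad\gamma_n:=\beta_n\langle\mathcal A(w_n),w_n-x^*\rangle.$$
Pseudo-monotonicity gives $\gamma_n\ge0$. Taking $x=x^*$ in (3.2), we get
$$\gamma_n\le\chi\langle z_{n-1}-z_{n+1},w_n-x^*\rangle+(1-\chi)\langle z_n-z_{n+1},w_n-x^*\rangle.$$
Applying (2.1) to both terms yields, for every real $\chi$,
$$\varphi_{n+1}+\chi\varphi_n+2\gamma_n\le\varphi_n+\chi\varphi_{n-1}-\chi\|w_n-z_{n-1}\|^2-(1-\chi)\|q_n\|^2+\|e_n\|^2.\tag{3.3}$$

For $(\chi,\sigma)\in\mathcal R$, define the following constants.

| | $\tau$ | $a$ | $b$ | $\kappa$ | $c$ |
|---|---|---|---|---|---|
| $\chi\ge0$ | $-1$ | $1$ | $\chi$ | $1-\sigma^2-\chi$ | $0$ |
| $\chi=-\alpha<0$ | $\frac1{1+\sigma}$ | $1-\alpha(2+\sigma)$ | $\alpha(1+\sigma)$ | $(1+\sigma)\big(1-\sigma-\alpha(3+\sigma)\big)$ | $\frac{\alpha(2+\sigma)}{\sigma(1+\sigma)}$ |

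In both cases $a>0$, $b,\kappa,c\ge0$, and $a+b=1+\chi$. Moreover, $\kappa>0$ exactly in the interior of $\mathcal R$.

**Theorem 3.2.** *Let $\mathcal A$ be pseudo-monotone, $x^*\in\mathcal S$ and $(\chi,\sigma)\in\mathcal R$. For the iterates of Algorithm 1, define*
$$v_n:=z_n+\tau d_n,\qquad\psi_n:=\|v_n-x^*\|^2,\qquad V_n:=a\varphi_n+b\psi_n.$$
*Then, with $M:=1+c(1+\sigma)$,*
$$V_{n+1}+2\gamma_n+b\|w_n-v_n\|^2+\kappa\|q_n\|^2+c\|e_n-\sigma q_n\|^2\le V_n+M\varepsilon_n\|q_n\|^2.\tag{3.4}$$
*If (B1) holds, then for all large $n$,*
$$\|q_n\|\le\frac{2\|d_{n+1}\|}{1-\sigma},\qquad M\varepsilon_n\|q_n\|^2\le\eta_n(V_n+V_{n+1}),\quad\text{where }\eta_n:=\frac{8M\varepsilon_n}{a(1-\sigma)^2}.\tag{3.5}$$

*Proof.* If $\chi\ge0$, then $v_n=z_{n-1}$, and (3.4) follows from (3.3) and (3.1).

Let $\chi=-\alpha<0$. By (2.2), $V_n=\varphi_n-\alpha\varphi_{n-1}+\sigma c\|d_n\|^2$. Therefore (3.3) gives
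$$V_{n+1}-V_n+2\gamma_n\le\alpha\|q_n+d_n\|^2-\sigma c\|d_n\|^2+\sigma c\|q_n+e_n\|^2-(1+\alpha)\|q_n\|^2+\|e_n\|^2.$$
Expanding the squares shows that
$$\begin{aligned}\alpha\|q_n+d_n\|^2-\sigma c\|d_n\|^2&=\alpha(2+\sigma)\|q_n\|^2-b\|q_n-\tau d_n\|^2,\\ \sigma c\|q_n+e_n\|^2&=\alpha(2+\sigma)\|q_n\|^2+c(1+\sigma)\|e_n\|^2-c\|e_n-\sigma q_n\|^2.\end{aligned}$$
Since $q_n-\tau d_n=w_n-v_n$, we obtain
$$V_{n+1}-V_n+2\gamma_n+b\|w_n-v_n\|^2+c\|e_n-\sigma q_n\|^2\le M\|e_n\|^2-\big(1-\alpha(3+2\sigma)\big)\|q_n\|^2.$$
Now (3.4) follows from (3.1), because
$$1-\alpha(3+2\sigma)-M\sigma^2=1-\sigma^2-\alpha(1+\sigma)(3+\sigma)=\kappa.$$

Under (B1), we have $\|e_n\|\le\frac{1+\sigma}2\|q_n\|$ for large $n$. This gives the first inequality in (3.5). The second follows from $\|d_{n+1}\|^2\le2(\varphi_n+\varphi_{n+1})\le\frac2a(V_n+V_{n+1})$. □

On the curve $\chi=1-\sigma^2$, the only square left in (3.4) is $\|w_n-z_{n-1}\|^2$. The next lemma recovers control of $d_n$ by comparing two consecutive projections.

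**Lemma 3.3.** *For $0<\chi<1$ and $B>0$, there is $\delta=\delta(\chi,B)\in(0,\chi/2]$ with the following property. Let $\mathcal A$ be pseudo-monotone and $L$-Lipschitz, with $\mathcal S\ne\emptyset$. Suppose that (1.5) is run with positive steps such that, for all large $n$,*
$$\beta_nL\le B,\qquad|\beta_n/\beta_{n+1}-1|\le\delta,\qquad\|e_n\|^2\le(1-\chi+\delta)\|q_n\|^2.\tag{3.6}$$
*Then $\sum_n(\|d_n\|^2+\|q_n\|^2)<\infty$, and $U_n:=\varphi_n+\chi\varphi_{n-1}$ converges for every $x^*\in\mathcal S$.*

*Proof.* After shifting the index, we may assume (3.6) for all $n\ge1$. The letter $K$ denotes constants that depend only on $\chi$ and $B$, and not on $\delta\in(0,\chi/2]$. Put
$$r_n:=w_n-z_{n-1},\qquad\xi_n:=\|r_n\|+\|r_{n+1}\|,\qquad E_n:=\xi_n\|d_n\|+\xi_n^2+\delta\|d_n\|^2.$$
Then
$$q_n=r_n-d_n,\qquad e_n=d_{n+1}+d_n-r_n,\qquad w_{n+1}-w_n=d_n+r_{n+1}-r_n.$$
By (3.6), $\big(1-\sqrt{1-\chi/2}\big)\|q_n\|\le\|d_{n+1}\|\le2\|q_n\|$. Consequently,
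$$\|d_{n+1}\|+\|d_{n+2}\|\le K(\|d_n\|+\xi_n),\qquad\|d_n\|\le K(\|d_{n+1}\|+\|r_n\|).\tag{3.7}$$
Also, $\|d_{n+1}+d_n\|\le\|e_n\|+\|r_n\|\le\sqrt{1-\chi+\delta}\,\|d_n\|+2\|r_n\|$, so
$$\|d_{n+1}+d_n\|^2-(1-\chi)\|d_n\|^2\le KE_n.\tag{3.8}$$

Next, use (3.2) at index $n$ with $x=w_{n+1}$, and at index $n+1$ with $x=w_n$. Multiplying the second inequality by $\beta_n/\beta_{n+1}$ and adding, we find
$$\Big\langle\frac{\beta_n}{\beta_{n+1}}g_{n+1}-g_n+\beta_n\big(\mathcal A(w_{n+1})-\mathcal A(w_n)\big),\,w_{n+1}-w_n\Big\rangle\le0.\tag{3.9}$$
Here
$$\beta_n\big(\mathcal A(w_{n+1})-\mathcal A(w_n)\big)=e_n+\beta_n\big(\mathcal A(w_{n+1})-\mathcal A(z_n)\big),$$
and the last term has norm at most $B\|r_{n+1}\|$. Furthermore,
$$g_{n+1}-g_n+e_n=G_n-r_n,\qquad G_n:=d_{n+2}+\chi d_{n+1}+(1-\chi)d_n.$$
By (3.6) and (3.7), the first factor in (3.9) differs from $G_n$ by at most $K(\xi_n+\delta\|d_n\|)$ in norm. The second factor differs from $d_n$ by at most $\xi_n$, and $\|G_n\|\le K(\|d_n\|+\xi_n)$. Hence
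$$\langle G_n,d_n\rangle\le KE_n.\tag{3.10}$$

Define
$$T_n:=\tfrac12\chi(1+\chi)\|d_n\|^2+(1+\chi)\langle d_n,d_{n+1}\rangle+\tfrac12\|d_{n+1}\|^2.$$
We have the identity
$$\begin{aligned}&\langle G_n,d_n\rangle+\Big(1+\frac\chi2\Big)\Big(\|d_{n+1}+d_n\|^2-(1-\chi)\|d_n\|^2\Big)\\&\qquad=\frac12\|d_{n+2}+(1+\chi)d_{n+1}+d_n\|^2+\frac{1-\chi}2\|d_n\|^2+T_n-T_{n+1}.\end{aligned}$$
Indeed, both sides equal
$$\langle d_n,d_{n+2}\rangle+2(1+\chi)\langle d_n,d_{n+1}\rangle+\Big(1+\frac{\chi^2}2\Big)\|d_n\|^2+\Big(1+\frac\chi2\Big)\|d_{n+1}\|^2.$$
By (3.8) and (3.10), this quantity is at most $KE_n$. Apply Young's inequality to $\xi_n\|d_n\|$. If $\delta$ is small enough in terms of $\chi$ and $B$, we obtain
$$\frac{1-\chi}4\|d_n\|^2\le T_{n+1}-T_n+K\xi_n^2.\tag{3.11}$$

Fix $x^*\in\mathcal S$ and set $X_N:=U_{N+1}+\chi\sum_{n=1}^N\|r_n\|^2$. Since $\|d_{N+1}\|^2\le2U_{N+1}/\chi$, the second inequality in (3.7) gives $|T_N|+\|d_N\|^2\le KX_N$. Summing (3.11) over $1\le n\le N-1$ and using $q_n=r_n-d_n$, we get
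$$\sum_{n=1}^N\big(\|d_n\|^2+\|q_n\|^2\big)\le K_1(|T_1|+X_N),\tag{3.12}$$
where $K_1$ depends only on $\chi$ and $B$. On the other hand, (3.3) and (3.6) give
$$U_{n+1}+\chi\|r_n\|^2\le U_n+\delta\|q_n\|^2.\tag{3.13}$$
Summing (3.13), we obtain $X_N\le U_1+\delta K_1(|T_1|+X_N)$. Decrease $\delta$ so that $\delta K_1\le1/2$. Then $\{X_N\}$ is bounded, and (3.12) proves the summability. Finally, (3.13) shows that $\{U_n\}$ converges. □

We can now prove weak convergence on the whole region.

**Theorem 3.4.** *Let $\mathcal A$ be an $L$-Lipschitz pseudo-monotone operator satisfying Condition A, and let $\mathcal S\neq\emptyset$. Suppose that either*

*(i) $(\chi,\sigma)$ lies in the interior of $\mathcal R$ and (B1) holds, or*

*(ii) $(\chi,\sigma)\in\mathcal R$ and (B2) holds.*

*Then the sequences $\{z_n\}$ and $\{w_n\}$ of Algorithm 1 converge weakly to the same point of $\mathcal S$. In particular, this holds for (S1) and (S2) whenever $(\chi,\sigma)\in\mathcal R$.*

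*Proof.* We first show that
$$\{V_n\}\text{ converges for each }x^*\in\mathcal S,\qquad d_n\to0,\qquad q_n\to0.\tag{3.14}$$

*Case 1: $\kappa>0$.* For large $n$ we have $M\varepsilon_n\le\kappa/2$. By (3.4), $\{V_n\}$ is eventually nonincreasing and $\sum_n\|q_n\|^2<\infty$. Then $d_{n+1}=q_n+e_n\to0$ by (3.1).

*Case 2: $\chi=1-\sigma^2$ and (B2) holds.* The steps converge to a positive limit. By (3.1), conditions (3.6) hold for large $n$ with $B=L\sup_n\beta_n$. Since $V_n=U_n$, Lemma 3.3 gives (3.14).

*Case 3: $\chi=-(1-\sigma)/(3+\sigma)$ and (B2) holds.* By (3.4) and (3.5), $(1-\eta_n)V_{n+1}\le(1+\eta_n)V_n$ for large $n$, where $\sum_n\eta_n<\infty$. Thus $\{V_n\}$ is bounded, and the last term in (3.4) is summable. It follows that $\{V_n\}$ converges. Since $b,c>0$, it also follows that $q_n-\tau d_n\to0$ and $e_n-\sigma q_n\to0$. Therefore
$$d_{n+1}-d_n=(e_n-\sigma q_n)+(1+\sigma)(q_n-\tau d_n)\to0.$$
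For every fixed $m\ge1$, this implies $z_{n+m}-z_n-md_n\to0$. The sequence $\{z_n\}$ is bounded because $a>0$, so
$$\limsup_{n\to\infty}\|d_n\|\le\frac2m\sup_k\|z_k\|.$$
Letting $m\to\infty$ gives $d_n\to0$, and $q_n\to0$ by (3.5). This proves (3.14).

By (3.14), $\{z_n\}$ and $\{w_n\}$ are bounded and $v_n-z_n\to0$. Hence $V_n-(1+\chi)\varphi_n\to0$, and $\lim_n\|z_n-x^*\|$ exists for every $x^*\in\mathcal S$. Moreover, $g_n/\beta_n\to0$, so (3.2) yields
$$\liminf_{n\to\infty}\langle\mathcal A(w_n),x-w_n\rangle\ge0,\quad\forall x\in C.$$
Since $q_n\to0$, the two sequences have the same weak cluster points, and these lie in $\mathcal S$ by Lemma 2.3. Lemma 2.1 completes the proof. □

**Corollary 3.5.** *Let $\mathcal A$ and $\mathcal S$ be as in Theorem 3.4, and let $0<\chi<1$. If $\beta_n\equiv\beta>0$ and $\beta^2L^2\le1-\chi+\delta(\chi,1)$, then the sequences defined by (1.5) converge weakly to a point of $\mathcal S$.*

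*Proof.* Conditions (3.6) hold with $B=1$. Lemma 3.3 gives (3.14) with $U_n$ in place of $V_n$. The last paragraph of the preceding proof then applies with $v_n=z_{n-1}$. □

**Remark 3.6.** Theorem 3.4 extends to a quasi-monotone setting similar to that of [5]. Replace pseudo-monotonicity by the following assumptions:

- $\langle\mathcal A(x),y-x\rangle>0$ implies $\langle\mathcal A(y),y-x\rangle\ge0$ for all $x,y\in\mathcal H$;
- the set $\mathcal S_D:=\{z\in C:\langle\mathcal A(x),x-z\rangle\ge0\ \ \forall x\in C\}$ is nonempty and contains every zero of $\mathcal A$ in $C$.

Then $\gamma_n\ge0$ for $x^*\in\mathcal S_D$, and the proof of Lemma 2.3 places all weak cluster points in $\mathcal S_D$. These are the only uses of pseudo-monotonicity, so the iterates converge weakly to a point of $\mathcal S_D\subset\mathcal S$.

We turn to linear convergence. Put
$$h:=b+\kappa=\begin{cases}1-\sigma^2,&\chi\ge0,\\ 1-\sigma^2+\chi(1+\sigma)(2+\sigma),&\chi<0.\end{cases}$$
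On $\mathcal R$ we have $0<h\le1+\chi$.

**Theorem 3.7.** *Let $\mathcal A$ be $\zeta$-strongly pseudo-monotone with $\mathcal S=\{x^*\}$. Let $(\chi,\sigma)\in\mathcal R$, assume (B1), and let $0<\mu\le\zeta\inf_n\beta_n$. Then the iterates of Algorithm 1 satisfy*
$$\limsup_{n\to\infty}\|z_n-x^*\|^{1/n}\le\varrho:=\Big(1-\frac{2\mu h}{(1+\chi)(h+4\mu)}\Big)^{1/2}<1,\tag{3.15}$$
*and the same bound holds for $\{w_n\}$. If the steps are constant, then*
$$\|z_n-x^*\|^2\le\frac{h+4\mu}{ah}\,V_1\,\varrho^{2(n-1)},\quad n\ge1.\tag{3.16}$$

*Proof.* Strong pseudo-monotonicity gives $\gamma_n\ge\mu\|w_n-x^*\|^2$. Let $\omega:=2\mu/(h+2\mu)$. By the triangle and Cauchy–Schwarz inequalities,
$$\|w_n-u\|^2+\frac{2\mu}h\|w_n-x^*\|^2\ge\omega\|u-x^*\|^2,\quad\forall u\in\mathcal H.$$
Use this with $u=v_n$ and weight $b$, and with $u=z_n$ and weight $\kappa$. Then (3.4) gives
$$V_{n+1}\le V_n-\omega(\kappa\varphi_n+b\psi_n)+M\varepsilon_n\|q_n\|^2.\tag{3.17}$$

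Define
$$\theta:=\frac{\omega h}{1+\chi},\qquad\nu:=b(\omega-\theta)\in[0,b\omega],\qquad W_n:=V_n+\nu\big((1+\tau)\varphi_n-\psi_n\big).$$
Since $\tau(1+\tau)\ge0$, identity (2.2) gives $(1+\tau)\varphi_{n+1}-\psi_{n+1}\le\tau\varphi_n$. Also, $\omega\kappa+\nu=a\theta$ and $\omega b-\nu=b\theta$. Hence (3.17) implies
$$\begin{aligned}W_{n+1}-W_n&\le-(\omega\kappa+\nu)\varphi_n-(\omega b-\nu)\psi_n+M\varepsilon_n\|q_n\|^2\\&=-\theta V_n+M\varepsilon_n\|q_n\|^2.\end{aligned}\tag{3.18}$$

If $\chi\ge0$, then $\nu(1+\tau)=0$. If $\chi=-\alpha<0$, then $\alpha(3+\sigma)\le1$ gives
$$0\le\nu(1+\tau)=\frac{\alpha(2+\sigma)}{1-\alpha}\,\omega(a-\kappa)\le\omega a.$$
In both cases,
$$(1-\omega)V_n\le W_n\le(1+\omega)V_n.\tag{3.19}$$
As $\varrho^2=1-\theta/(1+\omega)$, we conclude that
$$W_{n+1}\le\varrho^2W_n+M\varepsilon_n\|q_n\|^2.$$
For constant steps $\varepsilon_n=0$, and (3.16) follows from (3.19) and $a\varphi_n\le V_n$.

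In general, put $\eta_n':=\eta_n/(1-\omega)$, so that $\eta_n'\to0$. By (3.5) and (3.19), $(1-\eta_n')W_{n+1}\le(\varrho^2+\eta_n')W_n$ for large $n$. Thus $\limsup_nW_n^{1/n}\le\varrho^2$, which proves (3.15). The bound for $\{w_n\}$ follows from the first inequality in (3.5). □

The next section shows that the adaptive method has no admissible parameters outside $\mathcal R$.

## 4. Sharpness of the parameter region

We identify $\mathbb R^2$ with $\mathbb C$, so that $\langle x,x'\rangle=\operatorname{Re}(x\overline{x'})$. Planar rotations are a standard test for momentum methods; see, for instance, [12, 16]. We need a nonlinear version, which acts by different complex multipliers on two concentric circles. The iterates $z_n$ will lie on one circle and the iterates $w_n$ on the other.

**Lemma 4.1.** *Let $0<\ell<1$, and let $u_0,u_1\in\mathbb C$ have positive real and imaginary parts. Suppose that*
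$$\ell\,\frac{\operatorname{Re}u_0}{|u_0|}<\frac{\operatorname{Re}u_1}{|u_1|}.\tag{4.1}$$
*Then there is a Lipschitz, strongly pseudo-monotone operator $\mathcal A:\mathbb C\to\mathbb C$ such that $\mathcal A(0)=0$, $\mathcal A(x)=u_0x$ for $|x|=\ell$, and $\mathcal A(x)=u_1x$ for $|x|=1$.*

*Proof.* Put $c_j:=\operatorname{Re}u_j/|u_j|\in(0,1)$. Let $P$ and $f$ be the continuous functions on $[0,\infty)$ that are affine on $[\ell,1]$ and satisfy
$$P(r)=c_0r,\quad f(r)=|u_0|\quad(r\le\ell),\qquad P(r)=c_1r,\quad f(r)=|u_1|\quad(r\ge1).$$
By (4.1), all three slopes of $P$ are positive. Also, $P(r)/r$ lies between $c_0$ and $c_1$. Set $Q(r):=\sqrt{r^2-P(r)^2}$. There is $\epsilon\in(0,1)$ such that
$$P(r')-P(r)\ge\epsilon(r'-r),\qquad Q(r)\ge\epsilon r,\qquad0\le r\le r'.\tag{4.2}$$
Define $\mathcal A(0):=0$ and
$$\mathcal A(x):=f(r)\,\frac{P(r)+iQ(r)}r\,x,\qquad r=|x|>0.$$
This operator has the required values on the two circles. The coefficient of $x$ is a bounded Lipschitz function of $r$ that is constant for $r\ge1$. Hence $\mathcal A$ is Lipschitz.

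Since $\mathcal A$ commutes with rotations, it suffices to check strong pseudo-monotonicity for pairs $x=s_1+iy$ and $x'=s_2+iy$ with $s_1<s_2$. Fix $y$. For $r=\sqrt{s^2+y^2}$, we have
$$\operatorname{Re}\mathcal A(s+iy)=f(r)F(s),\qquad F(s):=\frac{P(r)s-Q(r)y}r,$$
where $F=0$ if $r=0$. We claim that there is $s_0\in\mathbb R$ with
$$(s-s_0)F(s)\ge\frac{\epsilon^2}2(s-s_0)^2,\quad\forall s\in\mathbb R.\tag{4.3}$$

If $y=0$, take $s_0=0$ and use $P(r)\ge\epsilon r$. Replacing $(s,y)$ by $(-s,-y)$ changes the sign of $F$, so it remains to treat $y>0$. Let $r_0$ solve $P(r_0)=y$, and put $s_0:=Q(r_0)$. Then $s_0^2+y^2=r_0^2$, and both $s_0$ and $y$ are at least $\epsilon r_0$.

For $s\le0$, (4.2) gives $-F(s)\ge\epsilon(|s|+y)\ge\epsilon^2(s_0-s)$, which implies (4.3).

For $s>0$, the identity $P(r)^2s^2-Q(r)^2y^2=r^2(P(r)^2-y^2)$ gives
$$F(s)=\big(P(r)-P(r_0)\big)\,\frac{r(P(r)+y)}{P(r)s+Q(r)y}.$$
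The fraction is at least $1$, because $s\le r$ and $Q(r)\le r$. So $F(s)$ has the sign of $s-s_0$. Since $r+r_0\le s+2r_0\le2(s+s_0)/\epsilon$, we obtain
$$|F(s)|\ge\epsilon|r-r_0|=\epsilon|s-s_0|\frac{s+s_0}{r+r_0}\ge\frac{\epsilon^2}2|s-s_0|.$$
This proves (4.3).

Now suppose that $\langle\mathcal A(x),x'-x\rangle\ge0$. Then $F(s_1)\ge0$, so $s_1\ge s_0$ by (4.3). Applying (4.3) at $s_2$, we get
$$\langle\mathcal A(x'),x'-x\rangle=f(|x'|)F(s_2)(s_2-s_1)\ge\frac{\epsilon^2}2\min\{|u_0|,|u_1|\}\,|x'-x|^2.\qquad\square$$

**Theorem 4.2.** *Let $\chi\in\mathbb R$ and $\sigma>0$ with $(\chi,\sigma)\notin\mathcal R$, and let $\beta_1>0$. For $C=\mathcal H=\mathbb R^2$, there are a Lipschitz, strongly pseudo-monotone operator with $\mathcal S=\{0\}$ and points $z_0,z_1$ such that Algorithm 1 with (S1) gives $\beta_n\equiv\beta_1$ and $\|z_n\|\ge1$ for all $n$.*

*Proof.* By rescaling the operator, we may assume $\beta_1=1$.

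If $\sigma\ge1$, take $\mathcal A(x)=x$ and $z_0=z_1=1$. Then (S1) keeps $\beta_n=1$, and $z_{n+1}=z_n$ for all $n$.

If $\sigma<1$ and $|\chi|\ge1$, take $\mathcal A(x)=ux$, where $|u|=\sigma$ and $0<\operatorname{Re}u<\sigma^2/2$. This operator is strongly monotone, and (S1) keeps $\beta_n=1$. The sequence $z_n=t^n$ satisfies (1.5) whenever
$$t^2-\big((1-u)(1-\chi)+u^2\big)t-(1-u)\chi=0.\tag{4.4}$$
The product of the roots has modulus $|1-u||\chi|>1$. Hence one root satisfies $|t|>1$, as required.

From now on, let $\sigma<1$ and $|\chi|<1$. We look for $t,w\in\mathbb C$ such that, with
$$m:=1-\chi+\chi\bar t,\qquad u_1:=m-w,\qquad u_0:=\frac{m-t}w,$$
the following conditions hold:
$$\begin{gathered}|t|=1,\qquad0<|w|<1,\qquad|t-w|<\sigma|1-w|,\\ \operatorname{Re}u_1>0,\qquad\operatorname{Im}u_1>0,\qquad\operatorname{Re}u_0=0,\qquad\operatorname{Im}u_0>0.\end{gathered}\tag{4.5}$$

Suppose that such a pair is found. Replace $w$ by $we^{i\vartheta}$ with $\vartheta>0$ small. This multiplies $u_0$ by $e^{-i\vartheta}$, so $\operatorname{Re}u_0$ becomes positive and arbitrarily small. All strict inequalities in (4.5) persist, and (4.1) holds with $\ell=|w|$.

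Let $\mathcal A$ be the operator of Lemma 4.1, and take $z_0=1$ and $z_1=t$. If $z_{n-1}=t^{n-1}$, $z_n=t^n$ and $\beta_n=1$, then
$$w_n=(m-u_1)t^n=wt^n,\qquad z_{n+1}=(w+u_1-u_0w)t^n=t^{n+1}.$$
Moreover,
$$|\mathcal A(z_n)-\mathcal A(w_n)|=|t-w|<\sigma|1-w|=\sigma|z_n-w_n|,$$
so $\beta_{n+1}=1$. By induction, $|z_n|=1$ for all $n$. It remains to solve (4.5).

*Case 1: $1-\sigma^2<\chi<1$.* Let $t=-\frac{1+\chi}2+is$, where $s>0$ is chosen so that $|t|=1$. Let $w=\ell\bar t$ with $\chi<\ell<1$. Since $t^2+(1+\chi)t+1=0$, we have
$$u_0=\frac{(1-\chi)t+\chi-t^2}\ell=\frac{2t+1+\chi}\ell=\frac{2is}\ell,\qquad u_1=1-\chi+(\ell-\chi)\Big(\frac{1+\chi}2+is\Big).$$
As $\ell\uparrow1$,
$$\frac{|t-w|}{|1-w|}\to\frac{|t-\bar t|}{|1-\bar t|}=|1+t|=\sqrt{1-\chi}<\sigma.$$
Thus (4.5) holds for $\ell$ close to $1$.

*Case 2: $\chi=-\alpha$ with $\frac{1-\sigma}{3+\sigma}<\alpha<1$.* The lower bound on $\alpha$ is equivalent to $\frac1{1+\sigma}<\frac{1+\alpha}{2(1-\alpha)}$. Also, $2\alpha(1-\alpha)<1+\alpha$. We can therefore choose $\lambda$ with
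$$\max\Big\{\alpha,\frac1{1+\sigma}\Big\}<\lambda<\min\Big\{1,\frac{1+\alpha}{2(1-\alpha)}\Big\}.$$
Set
$$k:=\frac{1+\alpha-2\lambda(1-\alpha)}{2\alpha\lambda}.$$
Then $k>0$, and $k<2$ because $\lambda>1/2$. Define
$$s:=\sqrt{k(2-k)},\qquad t:=1-k-is,\qquad w:=1-\lambda+\lambda t.$$
We have $|t|=1$, $0<|w|<1$, and $|t-w|/|1-w|=(1-\lambda)/\lambda<\sigma$. Since $m=1+\alpha k-i\alpha s$,
$$u_1=(\lambda+\alpha)k+i(\lambda-\alpha)s,$$
$$|w|^2u_0=(m-t)\bar w=k\big(1+\alpha-2\lambda(1-\alpha)-2\alpha\lambda k\big)+is(1-\alpha+2\alpha\lambda k).$$
The real part of the last expression vanishes by the choice of $k$. Hence (4.5) holds. □

The operators in Theorem 4.2 are continuous on $\mathbb R^2$, so they satisfy Condition A. Combining Theorems 3.4, 3.7 and 4.2 gives the characterization announced in the introduction.

**Corollary 4.3.** *Let $\chi\in\mathbb R$ and $\sigma>0$. For Algorithm 1 with (S1), the following are equivalent.*

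*(i) $(\chi,\sigma)\in\mathcal R$.*

*(ii) For every solvable VIP whose operator is Lipschitz, pseudo-monotone and satisfies Condition A, and for all $z_0,z_1$ and $\beta_1>0$, the sequence $\{z_n\}$ converges weakly to a solution.*

*(iii) For every solvable VIP whose operator is Lipschitz and strongly pseudo-monotone, and for all $z_0,z_1$ and $\beta_1>0$, the sequence $\{z_n\}$ converges R-linearly to the solution.*

## 5. Influence of the parameters on the rate

This section shows that the dependence of (3.15) on the parameters is correct to first order. Fix $(\chi,\sigma)\in\mathcal R$ and $0<\zeta\le L$. Consider all solvable VIPs with a $\zeta$-strongly pseudo-monotone, $L$-Lipschitz operator, and all runs of Algorithm 1 with (S1) and $\beta_1\ge\sigma/L$. Let $\varrho_*$ be the supremum of $\limsup_n\|z_n-x^*\|^{1/n}$ over these problems and runs.

**Theorem 5.1.** *As $\zeta/L\to0$,*
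$$\varrho_*=1-\frac\sigma{1+\chi}\,\frac\zeta L+O\Big(\frac{\zeta^2}{L^2}\Big),$$
*where the implied constant depends only on $\chi$ and $\sigma$.*

*Proof.* Put $\mu:=\sigma\zeta/L$. By Remark 3.1, $\zeta\beta_n\ge\mu$ for all $n$. Expanding (3.15) gives $\varrho_*\le1-\mu/(1+\chi)+O(\mu^2)$.

For the lower bound, take $C=\mathcal H=\mathbb R^2$, $\mathcal A(x_1,x_2)=(\zeta x_1,Lx_2)$ and $\beta_1=\sigma/L$. Then (S1) keeps the step constant. The sequence $z_n=(t^n,0)$ satisfies (1.5) whenever $t$ is a real root of (4.4) with $u=\mu$.

The left side of (4.4) vanishes at $(t,u)=(1,0)$. Its partial derivatives there are $1+\chi>0$ with respect to $t$ and $1$ with respect to $u$. By the implicit function theorem, for small $\mu$ there is a real root $t=1-\mu/(1+\chi)+O(\mu^2)$. Since $\varrho_*\ge t$, the proof is complete. □

**Remark 5.2.** On ill-conditioned problems, the worst-case speed is therefore governed by $\sigma/(1+\chi)$. This coefficient increases with $\sigma$ and decreases with $\chi$, in agreement with the experiments in [13, Figure 6].

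On the parameter range of [13], its supremum is $1/\sqrt2$. On $\mathcal R$ we have
$$\frac\sigma{1+\chi}\le\frac{\sigma(3+\sigma)}{2(1+\sigma)}<1,$$
and the supremum $1$ is approached only as $(\chi,\sigma)\to(0,1)$. So raising $\sigma$ above $1/\sqrt2$ does accelerate the method in this sense. However, no admissible weight gives a first-order coefficient above the limiting value for Tseng's method.

For a constant step $\beta$, the factor for the squared distance obtained in the proof of [13, Theorem 3.5] is at least $1-\zeta\beta$. Theorem 3.7 gives $1-\frac{2\zeta\beta}{1+\chi}+O(\zeta^2\beta^2)$.

## 6. Concluding remarks

We determined the exact parameter region of the perturbed convex combination method with the adaptive rule (S1), for solvable VIPs with Lipschitz pseudo-monotone operators satisfying Condition A. The same region characterizes linear convergence under strong pseudo-monotonicity, and we identified the worst-case rate to first order. The corner $(1/2,1/\sqrt2)$ of the rectangle in [13] lies on the boundary curve $\chi=1-\sigma^2$. Neither of its two upper bounds can be raised on its own, but one can be traded against the other.

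For constant steps chosen from a known Lipschitz constant, Corollary 3.5 shows that the region is strictly larger than $\mathcal R$. Its exact shape for pseudo-monotone operators is not determined here. It would also be of interest to treat weights that vary with $n$ and convex combinations of more than two iterates.
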